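# Minimax-optimal self-contained subgroup selection for randomization inference with continuous biomarkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgroup chosen from trial data can be tested exactly by randomization if the choice is self-contained, meaning that it does not depend on the assignments or outcomes of the subgroup's members. Gao (2025) gave such a rule for a continuous biomarker. It locates the cutoff within $\sqrt{\log n}\,n^{-1/3}$ when the treatment effect crosses zero linearly. We determine, up to universal constants, how many units a self-contained selection must misclassify, for every sample size, confidence level and growth profile of the effect. One deterministic rule attains this bound without knowing the profile, and with high probability it selects only benefiting units. In Gao's model the cutoff error becomes $(\log(1/\eta)/n)^{1/3}$ at error probability $\eta$. The rule reveals a few units above its cutoff, and we show that this is necessary. Rules that keep every unit above the cutoff must pay an iterated logarithm for adaptation. A second rule pays exactly that price, and pays none in the linear case.

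## 1 Introduction

Many treatments help only patients whose biomarker exceeds an unknown level. A trial must then both choose a cutoff and test the treatment above it. Gao (2025) showed how to do both with the same data. Units are unblinded in increasing order of the biomarker, in batches of $n^{2/3}$, until a batch shows a positive estimated effect. The units still blinded form the subgroup, and a randomization test on them is exact. If the effect crosses zero at $s^*$ with slope bounded below, Gao's Proposition 4.2 gives

$$\mathbb P\Big(|\hat s-s^*|\le C_1\sqrt{\log n}\;n^{-1/3}\Big)\ge 1-n^{-1/6}-\exp(-C_2n^{1/3}).\tag{1}$$

This leaves open whether the logarithm is needed and what can be achieved for other shapes of the effect. It also leaves open whether the shape must be known. Adaptation is delicate because a unit, once examined, is lost to the test, so one cannot try several batch sizes freely. This paper settles these questions up to constants.

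### 1.1 Motivating example: an unknown order of crossing

Suppose the effect grows like $|s-s^*|^\beta$ near $s^*$. If $\beta<1$, or if the effect jumps, a batch of $n^{2/3}$ units is too coarse. If $\beta>1$, it is too noisy and the rule stops early. Either way a power of $n$ is lost (Remark 2), and $\beta$ is rarely known before the trial.

### 1.2 Proposal overview

1. **Selection.** Run Gao's rule with batch sizes $1,2,4,\dots$. Check each candidate cutoff on a few *probes*, which are blocks of rapidly decreasing size placed at rapidly increasing distances above it. Accept the first candidate whose probes all show a significant benefit (Algorithm 1).
2. **Inference.** Apply the randomization test to the units above the cutoff that were not probed.

We define an explicit number $r(\omega,\eta)$ from the growth profile $\omega$ of the effect and the error probability $\eta$. Algorithm 1 misclassifies at most $320\,r$ units without knowing $\omega$. No self-contained selection can guarantee fewer than $(r-8)/16$, even if it knows $\omega$. Algorithm 2 uses no probes and is optimally adaptive among such rules.

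**Table 1.** Order of the worst-case fraction of misclassified units, for fixed $\eta\le1/4$.

| Method | Linear crossing | Unknown order $\beta$ | Jump |
|---|---|---|---|
| Gao (2025) | $\lesssim\sqrt{\log n}\,n^{-1/3}$ | $\gtrsim n^{-1/(3\max(\beta,1))}$ | $\gtrsim n^{-1/3}$ |
| Algorithm 2 | $n^{-1/3}$ | $(\log\log n/n)^{1/(2\beta+1)}$ | $(\log n)/n$ |
| Algorithm 1 | $n^{-1/3}$ | $n^{-1/(2\beta+1)}$ | $(\log n)/n$ |
| Lower bound | $n^{-1/3}$ | $n^{-1/(2\beta+1)}$ | $(\log n)/n$ |

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 describes the algorithms, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and, for integers, $(a,b]=\{a+1,\dots,b\}$. The symmetric difference of two sets is $A\triangle A'$, and $Z_A=(Z_i)_{i\in A}$. Throughout, $0<\eta\le1/2$ and $\lambda=\log(1/\eta)$.

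## 2 Problem formulation

### 2.1 Potential outcome model

Unit $i$ has a biomarker $S_i$, potential outcomes $Y_i(0),Y_i(1)$, an assignment $Z_i$ and an outcome $Y_i=Y_i(Z_i)$. Let $O_i=(Z_i,Y_i)$, and let $W$ collect all biomarkers and potential outcomes. Except in Corollary 1, we condition on the biomarkers and label the units so that $S_1\le\dots\le S_n$.

**Assumption 1.** The triples $(Z_i,Y_i(0),Y_i(1))$ are independent across units. Each $Z_i$ is Bernoulli with known mean $e_i\in[\underline e,1-\underline e]$, where $\underline e>0$, and is independent of the potential outcomes. Also $|Y_i(0)|,|Y_i(1)|\le B$.

The potential outcomes may be constants, so the finite-population model is included. With $\kappa=\underline e/B$, define

$$X_i=\kappa\Big(\frac{Z_iY_i}{e_i}-\frac{(1-Z_i)Y_i}{1-e_i}\Big)\in[-1,1],\qquad \theta_i=\mathbb EX_i=\kappa\,\mathbb E[Y_i(1)-Y_i(0)].$$

For a nonempty set $I$ of units, put $V(I)=|I|^{-1/2}\sum_{i\in I}X_i$ and $\mu(I)=\mathbb EV(I)$.

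### 2.2 Randomization inference

For $A\subseteq[n]$, the hypothesis $H_A$ states that $Y_i(1)=Y_i(0)$ for all $i\in A$. We want a test of $H_{\hat{\mathcal S}}$ that keeps its level conditionally on $W$ and on the selected set $\hat{\mathcal S}$.

### 2.3 Benefiting subgroup

The target is $\mathcal S^*=\{i:\theta_i>0\}$, and the loss is $|\hat{\mathcal S}\triangle\mathcal S^*|$. We assume that $\mathcal S^*=(k,n]$ for some $0\le k\le n$. The *distance* of unit $i$ is $i-k$ if $i>k$, and $k+1-i$ otherwise.

A *margin* is a nondecreasing function $\omega:[n]\to[0,\infty)$. Let $\Theta(\omega)$ be the set of such vectors $\theta$ for which every unit at distance $u$ has $|\theta_i|\ge\omega(u)$. Neither monotonicity nor continuity of the effect is required. Our measure of difficulty is

$$r(\omega,\eta)=\min\Big\{m\in[n]:\ m\,\omega(u)^2\ge\log\frac{u}{m\eta}\ \text{ for all } m<u\le n\Big\}.\tag{2}$$

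The value $m=n$ always qualifies. If $m$ qualifies, so does every larger value.

**Example 1.** Let $\omega(u)=a(u/n)^\beta$ with $a,\beta>0$. Putting $x=u/m$ and using $\log x\le x^{2\beta}/(2\beta)$ gives

$$r(\omega,\eta)\le\Big\lceil n\Big(\frac{\lambda+1/(2\beta)}{na^2}\Big)^{1/(2\beta+1)}\Big\rceil.\tag{3}$$

Conversely, if $r<n$, then taking $u=r+1$ in (2) gives $r+1\ge n\{\lambda/(na^2)\}^{1/(2\beta+1)}$.

For a jump, $\omega\equiv\Delta>0$, we have $r\le\lceil\Delta^{-2}\log(n/\eta)\rceil$. If $r<n$, then also $r\Delta^2\ge\log\{n/(r\eta)\}$. Hence $r\asymp\log n$ for fixed $\Delta$ and $\eta$.

### 2.4 Literature

#### 2.4.1 Selective inference

Self-contained selection, its validity and the batch rule are due to Gao (2025). Freidling, Zhao and Gao (2024) condition randomization tests on general selection events. Gradual unblinding also underlies the methods of Duan, Wasserman and Ramdas (2024) and Cheng, Spector and Janson (2025). Zhang and Gao (2025) adaptively give up members of prespecified subgroups to fit a test statistic. To our knowledge, (1) is the best published rate for the cutoff of a self-contained selection, and no lower bound specific to these selections was available.

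#### 2.4.2 Model-based subgroup analysis

Reeve, Cannings and Samworth (2023) and Müller et al. (2025) select subsets of a superlevel set at rates optimal up to logarithms. Cai, Low and Xia (2013) construct confidence intervals that adapt to each monotone regression function. These methods may examine every observation, so they do not face the constraint studied here.

#### 2.4.3 Active learning and sequential testing

Probing is a form of active threshold learning (Castro and Nowak, 2008; Ramdas and Singh, 2013; Jain and Jamieson, 2019). The closest cost model is the auditing problem of Sabato, Sarwate and Srebro (2013), where only queries returning one of the two labels are charged. Their guarantees concern relative classification error.

We borrow three further ideas. Choosing a scale by successive tests goes back to Lepski (1990). Algorithm 2 is a soft version of the discarding of conservative nulls by Tian and Ramdas (2021), modified to need only bounded scores. The lower bounds sum a change-of-measure inequality over disjoint events, as in the sequential analysis of Farrell (1964) and Lai (1998).

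## 3 Method

### 3.1 Subgroup selection

**Definition 1** (Gao, 2025). A map $o\mapsto\mathbb S(o)\subseteq[n]$ is *self-contained* if $\mathbb S(o')=\mathbb S(o)$ whenever $o'_i=o_i$ for all $i\notin\mathbb S(o)$. A randomized selection is self-contained if this holds for each value of an independent seed.

Gao states the property for changes of assignment, under all values of the potential outcomes. For rules computed from observed data the two forms agree: flipping $Z_i$ once or twice, with an arbitrary unobserved potential outcome, moves $O_i$ to any value. We call a self-contained selection a *cutoff selection* if its output always has the form $(t,n]$.

For a batch size $b$, let $\mathcal B_{b,j}=((j-1)b,jb]$ for $1\le j\le\lfloor n/b\rfloor$. Gao's rule stops at

$$t(b)=\min\{jb:V(\mathcal B_{b,j})>0\},$$

with $t(b)=n$ if there is no such batch.

**Algorithm 1 (selection with probes).** Set $q=\lceil8/\eta\rceil$. For $h=0,1,\dots$, set
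$$g_h=q^{4^h-1},\qquad x_h=\sqrt{2^{h+2}\log q}.$$
For $b=1,2,4,\dots$, carry out the following round.

1. Reveal units from the left until $t=t(b)$ is determined, reusing those already revealed.
2. For each $h$ with $t+3g_hb\le n$, in increasing order, reveal the probe
$$I_h(t,b)=\big(t+2g_hb,\ \ t+2g_hb+\lceil b/2^h\rceil\big].$$
The probe passes if $V(I_h(t,b))>x_h$. At the first failure, go to the next round.
3. If no probe fails, stop and set $\hat t=\min(t+3b,n)$. Let $\hat{\mathcal S}$ be the set of units in $(\hat t,n]$ that were never revealed.

The algorithm stops at the latest when $3b>n$, since no probe is then required.

The distant probes replace a union bound over batch sizes. A candidate lying many batch lengths below $k$ must pass a distant probe at a very small significance level. Such probes can be small because, for a correct candidate, they fall where the effect is strong.

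**Algorithm 2 (selection without probes).** Fix weights $\pi_b>0$ on the powers of two, with $\sum_b\pi_b\le1$. Define

$$w_{b,j}=\exp\big(-\tfrac12\min\{V(\mathcal B_{b,j}),0\}^2\big),\qquad N_{b,j}=1+\sum_{j'<j}w_{b,j'}.$$

The batch $\mathcal B_{b,j}$ raises an *alarm* if

$$V(\mathcal B_{b,j})>y_{b,j}:=\sqrt{2\log\frac{4N_{b,j}(N_{b,j}+1)}{\eta\pi_b}}.$$

Reveal units from the left. Let $\hat t$ be the first unit that completes a batch with an alarm, or $n$ if there is none. Output $\hat{\mathcal S}=(\hat t,n]$.

Clearly negative batches add almost nothing to $N_{b,j}$, so they incur almost no multiplicity correction. The *default weights* are $\pi_b=\frac13(1+|\log_2(b/b_0)|)^{-2}$, where $b_0$ is the least power of two that is at least $n^{2/3}\lambda^{1/3}$.

**Remark 1 (biomarker scale).** Gao assumes no upper bound on the biomarker density, so units may crowd near $s^*$. To estimate $s^*$ under that assumption, we run either algorithm on a *thinned list*. It contains the unit with the smallest biomarker in each occupied cell $[j/n,(j+1)/n)$, $j\in\mathbb Z$. The cutoff $\hat s$ is the biomarker of the $\hat t$-th listed unit. We then select every unrevealed unit with $S_i>\hat s$, listed or not.

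### 3.2 Conditional randomization test

Given $A\subseteq[n]$ and a statistic $T_A$, let

$$P_A=\mathbb P^*\big(T_A(Z^*,Y)\ge T_A(Z,Y)\ \big|\ Z^*_{A^c}=Z_{A^c}\big).$$

Here $Z^*$ is a fresh draw from the design and the observed outcomes are held fixed. We report $P_{\hat{\mathcal S}}$. If no unit above the cutoff has a treatment effect, then $H_{\hat{\mathcal S}}$ holds. A rejection therefore also rejects the null for the whole group above the cutoff, probes included.

## 4 Theoretical properties

### 4.1 Validity

**Proposition 1.** Both algorithms are self-contained, with or without thinning. Hence, for any design, any $\alpha\in[0,1]$, and any $A$ that is selected with positive probability and satisfies $H_A$,
$$\mathbb P(P_{\hat{\mathcal S}}\le\alpha\mid W,\ \hat{\mathcal S}=A)\le\alpha.$$

The implication is Gao's Proposition 4.1 and does not use Assumption 1. All remaining results assume it.

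### 4.2 Power analysis

Our main result is the following bound, together with its converse in Proposition 4.

**Proposition 2 (adaptation to every margin).** For every $n$, every margin $\omega$ and every $\theta\in\Theta(\omega)$, Algorithm 1 satisfies
$$\mathbb P\Big(\hat{\mathcal S}\subseteq\mathcal S^*\ \text{ and }\ |\mathcal S^*\setminus\hat{\mathcal S}|\le320\,r(\omega,\eta)\Big)\ge1-\eta.$$
The same probability bound holds with the added requirement $\min(k+1,n)\le\hat t\le k+192\,r(\omega,\eta)$.

The algorithm does not use $\omega$, so one may take the largest margin that the true $\theta$ satisfies.

**Proposition 3 (no probes).** Let $\theta\in\Theta(\omega)$, and let $b$ be any fixed power of two with $b\ge16\,r(\omega,\eta\pi_b)$. Then Algorithm 2 satisfies
$$\mathbb P\big(\min(k+1,n)\le\hat t\le k+3b\big)\ge1-\eta.$$

We now return to random biomarkers. Let the units be i.i.d. and put $\tau(s)=\mathbb E[Y_i(1)-Y_i(0)\mid S_i=s]$.

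**Corollary 1 (cutoff error).** Suppose that $S_i$ has density at least $\underline f>0$ on a neighborhood of $s^*$. Suppose also that, for some $\delta,\underline L,\beta>0$,
$$\operatorname{sign}(s-s^*)\,\tau(s)\ge\min\{\delta,\underline L|s-s^*|^\beta\}\qquad(s\ne s^*).\tag{4}$$
Run the algorithms on the thinned list, with default weights. There are $C,c,n_0>0$ such that, for $n\ge n_0$ and $\exp(-cn)\le\eta\le1/2$,
$$\mathbb P\Big(0<\hat s-s^*\le C\Big(\frac{\log(1/\eta)}{n}\Big)^{1/(2\beta+1)}\Big)\ge1-2\eta.$$
This holds for Algorithm 1 with every $\beta$, and for Algorithm 2 with $\beta=1$. For other $\beta$, Algorithm 2 satisfies it with $\log(1/\eta)+\log\log n$ in the numerator. The constant $C$ depends only on $B,\underline e,\underline L,\underline f,\beta$. The constants $c,n_0$ depend also on $\delta$ and the neighborhood.

The hypotheses of (1) imply (4) with $\beta=1$. For fixed $\eta$, the error is thus of order $n^{-1/3}$. At the confidence level of (1), it is of order $(\log n/n)^{1/3}$. In both cases the error falls on the safe side of $s^*$.

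The inclusion $\hat{\mathcal S}\subseteq\mathcal S^*$ also allows a direct comparison with the oracle test of $H_{\mathcal S^*}$.

**Corollary 2 (oracle p-value).** Take $T_A=\sum_{i\in A}X_i$, viewed as a function of $(Z,Y)$. For $\theta\in\Theta(\omega)$, with probability at least $1-\eta$, Algorithm 1 gives
$$\log\frac1{P_{\hat{\mathcal S}}}\ge\log\frac1{P_{\mathcal S^*}}-320\,r(\omega,\eta)\log\frac1{\underline e}.$$

By Hoeffding's inequality, $\log(1/P_{\mathcal S^*})\ge(\sum_{i\in\mathcal S^*}X_i)_+^2/(2n)$, which is of order $n$ under a fixed alternative. The relative loss of evidence is then $O(r/n)$.

### 4.3 Optimality

The lower bounds hold already in the following *binary model*. Let $e_i=\underline e=1/2$ and $B=1$, and let $Y_i(1)=-Y_i(0)\in\{-1,1\}$ have mean $\theta_i\in[-1/2,1/2]$. Then $X_i=Y_i(1)$. We write $\mathbb P_\theta$ for the law of the data.

**Proposition 4 (all self-contained selections).** Let $\omega$ be a margin with $0<\omega\le1/2$, and let $d\ge0$ be an integer. Suppose a possibly randomized self-contained selection satisfies
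$$\mathbb P_\theta(|\hat{\mathcal S}\triangle\mathcal S^*|\le d)\ge1-\eta$$
for every nondecreasing $\theta\in\Theta(\omega)\cap[-1/2,1/2]^n$. Then $r(\omega,\eta)\le16d+8$.

For the balanced design, the minimax $(1-\eta)$-quantile of the loss over $\Theta(\omega)$ therefore lies between $(r-8)/16$ and $320\,r$. Algorithm 1 attains this order for all such margins at once. No cutoff selection can do so.

**Proposition 5 (cutoff selections).** Fix $0<\beta_0<\beta_1$ and let $\omega_\beta(u)=\frac12(u/n)^\beta$. There is $C=C(\beta_0,\beta_1)$ such that the following holds for all large $n$. For every possibly randomized cutoff selection, there are $\beta\in[\beta_0,\beta_1]$ and a nondecreasing $\theta\in\Theta(\omega_\beta)$ with
$$\mathbb P_\theta\Big(\frac{|\hat{\mathcal S}\triangle\mathcal S^*|}{n}\le\frac14\Big(\frac{\log\log n}{n}\Big)^{1/(2\beta+1)}\Big)\le\frac{C}{(\log n)^{3/8}}.$$

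Algorithm 2 attains this rate.

**Remark 2 (the fixed batch size).** Let $b=\lfloor n^{2/3}\rfloor$. If $k=\lfloor b/2\rfloor$, then $t(b)-k\ge b/2$ whatever the margin.

For $\beta>1$, take $k=\lfloor n^{1-1/(3\beta)}\rfloor$ in the binary model, with $\theta_i=-\omega_\beta(k)$ for $i\le k$ and $\theta_i=1/2$ otherwise. The first batch has $\mu\ge-1/2$. By the central limit theorem, it is positive with probability above $0.3$ for large $n$. The loss is then $k-b\asymp n^{1-1/(3\beta)}$. This proves the lower bounds in the first row of Table 1.

## 5 Discussion

The number $r(\omega,\eta)$ determines the cost of self-contained selection. Not knowing the margin costs only a constant factor if a few units above the cutoff may be revealed. For power margins it costs an iterated logarithm if they may not.

The results have several limits. The constants are not optimized and would need tuning for small trials, and we report no empirical study. Both algorithms use the bound $B$, although Remark 3 removes the logarithm from (1) without it. The accuracy bounds assume a Bernoulli design. Finally, our margins are two-sided, as in Gao's model. We have not determined the minimax loss when the effect may vanish identically below the cutoff.

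## Appendix A. Proofs

We use Hoeffding's (1963) inequality in the following form. For a fixed set $I$ and $x\ge0$,
$$\mathbb P\big(\pm\{V(I)-\mu(I)\}\ge x\big)\le\exp(-x^2/2).\tag{5}$$

### A.1 Proof of Proposition 1

Each algorithm reads $O_i$ only for revealed units, and selects none of them. Changing the data of selected units therefore leaves the entire run unchanged.

It follows that the event $\{\hat{\mathcal S}=A\}$ is determined by $(W,Z_{A^c})$. Condition on this pair. Under $H_A$, the vector $Y$ is then fixed, and $Z$ has the reference distribution that defines $P_A$. So $P_A\le\alpha$ has conditional probability at most $\alpha$. Averaging over the values of $Z_{A^c}$ that give $\hat{\mathcal S}=A$ completes the proof. ∎

### A.2 Two lemmas on batches

**Lemma 1.** Let $\theta\in\Theta(\omega)$, $0<\gamma\le1/2$, $b\ge16\,r(\omega,\gamma)$ and $\ell\ge1$. If all units of $I$ lie on the same side of $k$, at distance greater than $\ell b$, then
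$$\mu(I)^2\ge\frac{16|I|}{b}\log\frac{16\ell}{\gamma}.$$

*Proof.* Write $r=r(\omega,\gamma)$. A unit of $I$ has distance $u>\ell b\ge16\ell r$. By (2),
$$\theta_i^2\ge\frac1r\log\frac{u}{r\gamma}\ge\frac{16}{b}\log\frac{16\ell}{\gamma}.$$
All these $\theta_i$ have the same sign. ∎

Put $j_0=\lfloor k/b\rfloor$. We apply Lemma 1 to two kinds of batches.

- For $1\le\ell<j_0$, the batch $\mathcal B_{b,j_0-\ell}$ lies in $[k]$, at distance greater than $\ell b$.
- The batch $\mathcal B_{b,j_0+3}$ lies above $k$, at distance greater than $b$, and ends by $k+3b$. If this batch does not exist, then $n<k+3b$.

**Lemma 2.** For all data and all $b$, we have $t(b)\le t(2b)$. If $\theta\in\Theta(\omega)$ and $b\ge16\,r(\omega,\eta)$, then
$$\mathbb P\big(k-b<t(b)\le k+3b\big)\ge1-\eta/4.$$

*Proof.* A batch of size $2b$ with positive sum has a half with positive sum. If there is no such batch, then $t(2b)=n$. This proves the first claim.

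By Lemma 1 and (5), the batch $\mathcal B_{b,j_0-\ell}$ has positive sum with probability at most $\{\eta/(16\ell)\}^8$. The batch $\mathcal B_{b,j_0+3}$, if it exists, has nonpositive sum with probability at most $(\eta/16)^8$. These probabilities total at most $3(\eta/16)^8\le\eta/4$. If none of the events occurs, then $k-b<j_0b\le t(b)\le k+3b$. ∎

### A.3 Proof of Proposition 2

Note that $16\le q\le16/\eta$ and $\exp(-x_h^2/2)=q^{-2^{h+1}}$. We regard $t(b)$ and its probes as defined for every power of two $b$, whether or not the algorithm reaches that round.

The event $\{t(b)=t\}$ depends only on $X_1,\dots,X_t$. So, conditionally on this event alone, (5) applies to each probe $I_h(t,b)$. We never condition on the results of earlier rounds, and so overlaps between rounds do not matter.

*Step 1: the algorithm does not stop too early.* Let $E$ be the event that it stops in a round with $t(b)+3b\le k$. Put
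$$\rho_b=\frac{k-t(b)}{3b}.$$
On $E$, the final round has $\rho_b\ge1=g_0$, so $\rho_b\in[g_h,g_{h+1})$ for some $h$.

Whenever $\rho_b\in[g_h,g_{h+1})$, we have $t(b)+3g_hb\le k$. Probe $h$ is then required and lies in $[k]$. Its mean is nonpositive, so given $t(b)$ it passes with probability at most $q^{-2^{h+1}}$. Summing over $b$ and $h$,
$$\mathbb P(E)\le\sum_{h\ge0}q^{-2^{h+1}}\ \mathbb E\,\#\{b:\rho_b\in[g_h,g_{h+1})\}.$$

Since $t(b)\le t(2b)$, we have $\rho_{2b}\le\rho_b/2$ for all data. The count is therefore at most
$$1+\log_2(g_{h+1}/g_h)=1+3\cdot4^h\log_2q\le4^{h+1}\log_2q.$$
Using $2^{h+1}\ge2(h+1)$ and $\log_2q\le q/4$, we obtain
$$\mathbb P(E)\le\log_2q\sum_{h\ge0}\Big(\frac4{q^2}\Big)^{h+1}\le\frac{8\log_2q}{q^2}\le\frac2q\le\frac\eta4.$$
Outside $E$, we have $\hat t\ge\min(k+1,n)$, and so $\hat{\mathcal S}\subseteq\mathcal S^*$. This step used only that $\theta_i\le0$ for $i\le k$.

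*Step 2: it stops by the right scale.* Write $r=r(\omega,\eta)$, and let $b^*$ be the power of two in $[16r,32r)$. Condition on $t(b^*)=t$, where $t>k-b^*$. Each required probe $I_h(t,b^*)$ lies above $k$, at distance greater than $(2g_h-1)b^*\ge g_hb^*$. By Lemma 1,
$$\mu(I_h)^2\ge16\cdot2^{-h}\log(qg_h)=2^{h+4}\log q=4x_h^2.$$
By (5), some probe fails with probability at most $\sum_hq^{-2^{h+1}}\le2/q^2\le\eta/4$.

Combine this with Lemma 2. With probability at least $1-\eta/2$, the algorithm stops in a round $b\le b^*$ and
$$\hat t\le t(b^*)+3b^*\le k+6b^*.$$

*Step 3: the probes are small.* Since $V(I)\le\sqrt{|I|}$, probe $h$ can pass only if $\lceil b/2^h\rceil>x_h^2>2$. In that case $b/2^{h+1}$ is an integer. Hence a probe with index $h$ that is actually revealed has exactly $b/2^h$ units. Round $b$ thus probes at most $2b$ units, and the rounds up to $b^*$ probe at most $4b^*$.

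With probability at least $1-3\eta/4$, the conclusions of Steps 1 and 2 both hold. Then $\hat t\le k+192r$ and $|\mathcal S^*\setminus\hat{\mathcal S}|\le6b^*+4b^*\le320r$. ∎

### A.4 Proof of Proposition 3

*False alarms.* Consider any batch $\mathcal B_{b',j}\subseteq[k]$, and drop the subscripts. Its mean $\mu$ is nonpositive, and $N$ is independent of $V$. By (5),
$$\mathbb P(V>y\mid N)\le\exp(-y^2/2)\exp(-\mu^2/2).$$
Since $\operatorname{Var}V\le1$, Jensen's inequality gives
$$\mathbb Ew\ge\exp(-\mathbb EV^2/2)\ge\tfrac12\exp(-\mu^2/2).$$
Using independence again, and then $w\le1$,
$$\mathbb P(V>y)\le\frac{\eta\pi_{b'}}2\,\mathbb E\frac{w}{N(N+1)}\le\frac{\eta\pi_{b'}}2\,\mathbb E\Big(\frac1N-\frac1{N+w}\Big).$$
The sum over $j$ telescopes to at most $\eta\pi_{b'}/2$. Summing over $b'$ shows that, with probability at least $1-\eta/2$, no batch in $[k]$ raises an alarm. Then $\hat t\ge\min(k+1,n)$.

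*Detection.* Let $b$ be as in the statement and put $\gamma=\eta\pi_b$. We may assume that $\mathcal B_{b,j_0+3}$ exists, since otherwise $\hat t\le n<k+3b$.

For a batch with $\mu\le0$, splitting on the event $\{V>\mu/2\}$ gives $\mathbb Ew\le2\exp(-\mu^2/8)$. By Lemma 1,
$$\mathbb E\sum_{j<j_0}w_{b,j}\le2\sum_{\ell\ge1}\Big(\frac{\gamma}{16\ell}\Big)^2\le\frac{\gamma^2}{64}.$$
By Markov's inequality, this sum is at most $1$ except with probability $\gamma^2/64$. In that case $N_{b,j_0+3}\le5$, and so
$$y_{b,j_0+3}^2\le2\log(120/\gamma)\le4\log(16/\gamma)\le\mu(\mathcal B_{b,j_0+3})^2/4.$$
By (5) and Lemma 1, this batch has $V>\mu/2$ except with probability $(\gamma/16)^2$. It therefore raises an alarm with probability at least $1-\eta/2$, and then $\hat t\le k+3b$. ∎

### A.5 Proof of Corollary 1

We first check that Gao's hypotheses imply (4) with $\beta=1$. There, $s^*=\sup\{s:\tau(s)\le0\}$. Outside a neighborhood of $s^*$, one has $\operatorname{sign}(s-s^*)\tau(s)>\delta$. Inside it, all difference quotients of $\tau$ are at least $\underline L$. For $s>s^*$ in the neighborhood, compare $s$ with points $s'\downarrow s^*$, at which $\tau(s')>0$. For $s<s^*$, compare $s$ with points $s'\le s^*$ that tend to or equal $s^*$ and have $\tau(s')\le0$. This gives (4).

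Write $M(x)=n(x/n)^{1/(2\beta+1)}$. Below, $c$ is small and $n_0$ is large. The constants $C_1,C_2\ge1$ depend only on $B,\underline e,\underline L,\beta$.

*Step 1: the margin of the list.* Condition on the biomarkers, none of which equals $s^*$ almost surely. Let $n'\le n$ be the length of the list, and let $k$ count the listed units below $s^*$.

Each cell holds at most one listed unit. So a listed unit at distance $u\ge4$ has $|S_i-s^*|\ge(u-2)/n\ge u/(2n)$. The list thus has margin
$$\omega(u)=\kappa\min\{\delta,\underline L(u/(2n))^\beta\}\,\mathbf 1\{u\ge4\}.$$
An integer $m\ge4$ satisfies the inequalities in (2) if it does so for both terms of this minimum. By Example 1, for $\log2\le x\le2cn$,
$$r(\omega,\exp(-x))\le C_1M(x).\tag{6}$$
Here the term $(\kappa\delta)^{-2}(\log n+x)$ is at most $M(x)$. This is because $x/M(x)=(x/n)^{2\beta/(2\beta+1)}$ is small and $M(\log2)$ grows as a power of $n$.

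*Step 2: the error in rank.* We claim that, with probability at least $1-\eta$,
$$\min(k+1,n')\le\hat t\le k+D,\qquad D=\lceil C_2M(\lambda')\rceil.$$
Here $\lambda'=\lambda$, except for Algorithm 2 with $\beta\ne1$, where $\lambda'=\lambda+\log\log n$. For Algorithm 1, the claim follows from Proposition 2 and (6).

For Algorithm 2 with $\beta=1$, take $b=2^\nu b_0$ for a fixed integer $\nu\ge0$. Since $\lambda\ge\log2$, (6) gives
$$16\,r(\omega,\eta\pi_b)\le16C_1\big\{1+\log_2\big(3(1+\nu)^2\big)\big\}^{1/3}b_0.$$
This is at most $b$ for some $\nu$ depending only on $C_1$, so Proposition 3 applies.

For general $\beta$, every power of two $b\le n$ has $\log(1/\pi_b)\le3\log\log n$. Apply Proposition 3 with the least power of two $b\ge16C_1M(\lambda+3\log\log n)$, which is at most $n$.

This step uses only (6). By (3), it therefore also gives the power-margin rates in Table 1 for the unthinned sample.

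*Step 3: from rank to biomarker.* Choose an integer $K\ge2$ with $(K-1)\underline f\ge2+\log K$. The first $KD$ cells lying entirely above $s^*$ are within $(KD+1)/n$ of $s^*$. They are therefore inside the neighborhood.

If fewer than $D$ of them are occupied, then some $(K-1)D$ of them are all empty. This has probability at most
$$\binom{KD}{D}\exp\{-(K-1)D\underline f\}\le\exp\{D(1+\log K)-(K-1)D\underline f\}\le\exp(-D)\le\eta,$$
where the last step uses $D\ge M(\lambda)\ge\lambda$. Otherwise $n'\ge k+D$, and Step 2 gives $0<\hat s-s^*\le(KD+1)/n$. ∎

**Remark 3 (unknown $B$).** For $\beta=1$, run the sign rule $t(b_0)$ on the thinned list. It does not use $B$. Apply Lemma 2 at the least power of two that is at least $\max\{b_0,16r(\omega,\eta)\}$. This gives $t(b_0)\le k+O(b_0)$ except with probability $\eta/4$.

The batch $\mathcal B_{b_0,j_0-\ell}$ has $\mu^2\ge\kappa^2\min\{b_0\delta^2,\underline L^2\ell^2\lambda/4\}$. By (5) and a union bound, there is a constant $\ell_0$ such that all batches with $\ell\ge\ell_0$ have nonpositive sum, except with probability $\eta/2$. Applying Step 3 on both sides of $s^*$ gives $|\hat s-s^*|\le C(\lambda/n)^{1/3}$ with probability at least $1-3\eta$.

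### A.6 Proof of Corollary 2

Let $A\subseteq A'$. Suppose that $Z^*_i=Z_i$ for all $i\in A'\setminus A$, and that $T_A(Z^*,Y)\ge T_A(Z,Y)$. Then $T_{A'}(Z^*,Y)\ge T_{A'}(Z,Y)$. Under the Bernoulli design these two events are independent, and the first has probability at least $\underline e^{|A'\setminus A|}$. Hence, for all data,
$$P_{A'}\ge\underline e^{|A'\setminus A|}P_A.$$
Take $A=\hat{\mathcal S}$ and $A'=\mathcal S^*$ on the event of Proposition 2. ∎

### A.7 Change of measure

The next lemma shows that only unselected units contribute information. It does not require the selection to be a sequential procedure.

**Lemma 3.** Consider a possibly randomized self-contained selection in the binary model. Let $\theta,\vartheta\in[-1/2,1/2]^n$. Let $\mathcal A$ be a family of subsets of $[n]$ such that $\sum_{i\notin A}(\theta_i-\vartheta_i)^2\le v$ for all $A\in\mathcal A$. Then
$$\mathbb P_\vartheta(\hat{\mathcal S}\in\mathcal A)\ge\exp(-4v/3)\,\mathbb P_\theta(\hat{\mathcal S}\in\mathcal A)^2.$$

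*Proof.* Let $p_i$ and $p_i'$ be the mass functions of $O_i$ under $\theta$ and $\vartheta$. Observing $O_i$ is equivalent to observing $X_i$ and an independent fair coin. Hence
$$\chi_i:=\sum_o\frac{p_i(o)^2}{p'_i(o)}=1+\frac{(\theta_i-\vartheta_i)^2}{1-\vartheta_i^2}\le\exp\{\tfrac43(\theta_i-\vartheta_i)^2\}.$$
The function $p''_i=p_i^2/(\chi_ip'_i)$ is a mass function, and $p_i=\sqrt{\chi_ip'_ip''_i}$. Let $\mathbb Q$ be the product of the $p''_i$.

By Definition 1, the probability of selecting $A$ given the data is a function $\phi_A(o_{A^c})$. Therefore
$$\mathbb P_\theta(\hat{\mathcal S}\in\mathcal A)=\sum_{A\in\mathcal A}\sum_{o_{A^c}}\phi_A(o_{A^c})\prod_{i\notin A}p_i(o_i).$$
The same formula holds for $\mathbb P_\vartheta$ and $\mathbb Q$, with $p_i'$ and $p_i''$. Since $\prod_{i\notin A}\sqrt{\chi_i}\le\exp(2v/3)$, the Cauchy–Schwarz inequality gives
$$\mathbb P_\theta(\hat{\mathcal S}\in\mathcal A)\le\exp(2v/3)\sqrt{\mathbb P_\vartheta(\hat{\mathcal S}\in\mathcal A)\,\mathbb Q(\hat{\mathcal S}\in\mathcal A)}.$$
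Finally, $\mathbb Q(\hat{\mathcal S}\in\mathcal A)\le1$. ∎

### A.8 Proof of Proposition 4

Let $m=16d+8$. We may assume that $m<n$. Fix $u$ with $m<u\le n$, and put $\Delta=\omega(u)$.

For $0\le k\le u$, let $\theta^k$ equal $-\Delta$ on $(0,k]$, $\Delta$ on $(k,u]$, and $1/2$ on $(u,n]$. This vector is nondecreasing. It belongs to $\Theta(\omega)$ because the units in $[u]$ have distance at most $u$. Let
$$\mathcal A_k=\{A:|A\triangle(k,n]|\le d\}.$$

The vectors $\theta^k$ and $\theta^u$ differ only on $(k,u]$, where they differ by $2\Delta$. A set in $\mathcal A_k$ omits at most $d$ of these units. Lemma 3 with $v=4d\Delta^2$ gives
$$\mathbb P_{\theta^u}(\hat{\mathcal S}\in\mathcal A_k)\ge(1-\eta)^2\exp(-16d\Delta^2/3)\ge\tfrac14\exp(-m\Delta^2).$$

Take $k=u-\ell(2d+1)$ for $1\le\ell\le J$, where $J=\lfloor u/(2d+1)\rfloor\ge4u/m$. By the triangle inequality, these families $\mathcal A_k$ are disjoint from each other and from $\mathcal A_u$. Since $\mathbb P_{\theta^u}(\hat{\mathcal S}\in\mathcal A_u)\ge1-\eta$,
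$$\eta\ge\frac J4\exp(-m\Delta^2)\ge\frac um\exp(-m\Delta^2).$$
Thus $m\,\omega(u)^2\ge\log\{u/(m\eta)\}$ for every $m<u\le n$. By (2), $r(\omega,\eta)\le m$. ∎

### A.9 Proof of Proposition 5

Let $D(\beta)=n(\log\log n/n)^{1/(2\beta+1)}$. For large $n$, this function is continuous and increasing on $[\beta_0,\beta_1]$, with values in $[4,n/2]$. Also $\log\{D(\beta_1)/D(\beta_0)\}\asymp\log n$. So there are at least $c\log n$ integers $j$ for which $D_j:=4^j$ equals $D(\beta^{(j)})$ for some $\beta^{(j)}\in[\beta_0,\beta_1]$. Put $\Delta_j=\omega_{\beta^{(j)}}(D_j)$, so that
$$D_j\Delta_j^2=\tfrac14\log\log n.$$

Let $n_1=\lfloor n/2\rfloor$ and $k_j=n_1+D_j/2$. Define
$$\theta^j_i=\begin{cases}-1/2,&i\le n_1,\\-\Delta_j,&n_1<i\le k_j,\\ \Delta_j,&k_j<i\le n_1+D_j,\\ 1/2,&i>n_1+D_j.\end{cases}$$
This vector is nondecreasing and belongs to $\Theta(\omega_{\beta^{(j)}})$. Let $\vartheta$ equal $-1/2$ on $[n_1]$ and $0$ elsewhere.

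Put $\mathcal A_j=\{(t,n]:|t-k_j|\le D_j/4\}$. Its members have $t-n_1\in[D_j/4,3D_j/4]$, so the families $\mathcal A_j$ are disjoint. For such $t$,
$$\sum_{i\le t}(\theta^j_i-\vartheta_i)^2\le\tfrac34D_j\Delta_j^2=\tfrac3{16}\log\log n.$$
By Lemma 3,
$$1\ge\sum_j\mathbb P_\vartheta(\hat{\mathcal S}\in\mathcal A_j)\ge(\log n)^{-1/4}\sum_j\mathbb P_{\theta^j}(\hat{\mathcal S}\in\mathcal A_j)^2.$$
Hence some $j$ has $\mathbb P_{\theta^j}(\hat{\mathcal S}\in\mathcal A_j)\le c^{-1/2}(\log n)^{-3/8}$. For a cutoff selection under $\theta^j$, the event $\{\hat{\mathcal S}\in\mathcal A_j\}$ is exactly $\{|\hat{\mathcal S}\triangle\mathcal S^*|\le D(\beta^{(j)})/4\}$. ∎
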